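# Recurrence, Ratio Limits and Gibbs Sampling with Improper Posteriors

Claude

*Autonomous unpublished manuscript*

AMS *subject classifications.* Primary 60J05; secondary 62F15, 65C05

*Key words and phrases.* Functional Compatibility, Improper Priors, Null Markov Chains, Scan Order, Strong Ratio Limit Property

## Abstract

Suppose that a set of continuous, strictly positive conditional densities is generated by a function $g$ which need not be integrable. Hobert and Casella proved that the systematic scan Gibbs chain built from them is positive recurrent exactly when $g$ is integrable, and is null otherwise. We show that convergence to $g$ survives in the null recurrent case. Whenever the chain is recurrent, its $n$-step distribution from almost every starting point, conditioned on a compact set of positive measure, converges in total variation to the normalized restriction of $g$ to that set. No reversibility is required. The proof rests on an entropy inequality which compares consecutive powers of a product of conditional expectations. We also give necessary and sufficient conditions, involving $g$ alone, for geometric ergodicity, recurrence and geometric transience, and we determine the order of the partial sums of the return probabilities. The results hold for every scan which draws its sequences of updates independently from a fixed finite list covering all coordinates. This includes the systematic and random scans. They are applied to translation invariant posteriors satisfying a second moment condition.

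## 1. Introduction

Consider conditional densities $f_1(x_1|x_{-1}),\ldots,f_m(x_m|x_{-m})$ which are continuous and strictly positive on a product set $A$. They are *functionally compatible* if some function $g$ satisfies $g/\int g\,dx_i=f_i$ for every $i$, and *compatible* if $g$ can be taken to be a probability density. The Gibbs conditionals of an improper posterior, when they exist, have the first property without the second. Continuity, positivity and functional compatibility are assumed throughout this paper.

Under these assumptions, Hobert and Casella (1995, Theorem 4) showed that the Markov chain $\Phi$ which samples from $f_1,\ldots,f_m$ in turn is positive recurrent if and only if the conditionals are compatible. In that case the distribution of $\Phi_n$ converges to the normalized $g$ (Tierney 1994). In the incompatible case their theorem says only that $\Phi$ is null. It does not separate null recurrence from transience, and it does not relate the distribution of $\Phi_n$ to $g$.

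**Example 1.** Let $f$ be a continuous, strictly positive density on $\Re$ with finite variance, let $m\ge2$, and put $g(x)=f(x_1+\cdots+x_m)$. This is the form of the posterior when only the sum of $m$ parameters is identified and the prior is flat. The Gibbs chain is null for every $m$. We shall see that it is recurrent for $m=2,3$ and transient for $m\ge4$.

Our main result (Theorem 4) extends the convergence theorem to all recurrent Gibbs chains. If $\Phi$ is recurrent, then for almost every starting point and every compact set $C$ of positive measure,

$$\Pr(\Phi_n\in B\mid\Phi_n\in C)\longrightarrow\frac{\int_Bg}{\int_Cg}\qquad\text{uniformly in }B\subseteq C.\tag{1.1}$$

A statement of this kind is called a strong ratio limit theorem. Recurrence alone does not yield one: an example of Dyson (see Chung 1967, Section I.10) shows that ratios of individual transition probabilities of an aperiodic recurrent chain need not converge. Such theorems are known for reversible chains (Orey 1961, Shur 2000). They are also known for countable chains with a uniform lower bound on the probability of a quick return to the current state (Kingman and Orey 1964). The systematic scan with $m\ge3$ is in general of neither type. Nummelin (1979) treats general recurrent chains, but assumes that the ratios of consecutive terms of an embedded renewal sequence converge. The difficulty lies in proving convergence of this sort.

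In Section 2 we prove an inequality (Theorem 1) which supplies it for Gibbs chains. Roughly, an $n$-step probability $v_n$ can decrease in one step, forward or backward in time, by a fraction of order at most $n^{-1}\log(1/v_n)$. The proof uses the forward and backward entropies of the chain conditioned on its endpoints, which are familiar from the Schrödinger problem (Léonard 2014). For products of orthogonal projections, the absolute change is known to be $O(1/n)$ (Delyon and Delyon 1999). That bound gives no control of the ratios once $v_n$ is of order $1/n$ or smaller, as it may be for a recurrent chain.

In Section 3 the dichotomy of Hobert and Casella is refined (Theorem 3). Geometric ergodicity, recurrence and geometric transience are each characterized in terms of $g$, so none of them depends on the scan. A function $V(n)$, also defined from $g$, takes the place of the missing normalizing constant (Theorem 2).

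The recurrence criterion follows an established method. Eaton (1992) gave the variational criterion for reversible chains, and Gaudillière and Landim (2014) carried it to countable nonreversible chains satisfying a sector condition. The two geometric criteria need a further inequality (Lemma 4). For proper targets, Chlebicka, Łatuszyński and Miasojedow (2023) proved that the existence of a spectral gap does not depend on the scan; see also Mak and Hobert (2026) and Kwon, Jones and Qin (2026). Open Problem 1.3 of the first of these papers asks whether geometric ergodicity of a systematic scan implies that of the random scan. Theorem 3 shows that it does under our assumptions.

Section 3 ends with Monte Carlo averages. Hobert and Casella (1995, Theorem 5) proved that, for a null chain, the averages of a bounded nonnegative function vanishing at infinity have lower limit zero. Athreya and Roy (2014) obtained the limit zero for integrable functions and null Harris recurrent chains. Combining Theorem 2 with results of Chen (1999), we find that in the recurrent case the average of a nonnegative function with finite, positive integral has exact order $1/V(n)$ in probability. Section 4 computes the order of $V$ for a family of models which contains Example 1.

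## 2. Scans of Functionally Compatible Conditionals

### 2.1. Construction

Let $A=A_1\times\cdots\times A_m$. Each $A_i$ is a Borel subset of a Euclidean space, and $\mu_i$ is counting measure if $A_i$ is countable and Lebesgue measure otherwise. Let $\mu$ be the product measure. By Theorem 1 of Hobert and Casella (1995), $g$ is a constant multiple of a ratio of products of the $f_i$, so it is continuous and strictly positive. Put $\pi(dx)=g(x)\mu(dx)$. By their Theorem 2, the conditionals are compatible if and only if $\pi(A)<\infty$.

Inner products and norms are those of real $L^2(\pi)$. From now on, densities of distributions on $A$ are taken with respect to $\pi$. The letters $c,c'$ denote positive constants which may change from line to line, and $\asymp$ means that a ratio is eventually bounded away from zero and infinity.

Let $P_i$ be the transition function which replaces $x_i$ by a draw from $f_i(\cdot|x_{-i})$. The function $P_ih$ does not depend on $x_i$. Functional compatibility gives $\int\varphi\,P_ih\,d\pi=\int P_i\varphi\,P_ih\,d\pi$ for nonnegative $\varphi$ and $h$. Thus $P_i$ preserves $\pi$ and is an orthogonal projection on $L^2(\pi)$. For a word $w=(i_1,\ldots,i_s)$ in the letters $1,\ldots,m$, write $P_w=P_{i_1}\cdots P_{i_s}$.

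**Definition 1.** A *scan* is a transition function $P=\sum_{w\in W}q(w)P_w$, where $W$ is a finite set of nonempty words, $q$ is a strictly positive probability vector on $W$, and every letter occurs in some word of $W$. The greatest length of a word in $W$ is denoted by $\ell$.

The chain of Hobert and Casella corresponds to the single word $(1,\ldots,m)$. Random scans and random permutation scans are also included. If $P$ is a scan, so are its positive powers, and so is its adjoint $P^*$, which is obtained by reversing the words. Hereafter $\Phi$ is the Markov chain of an arbitrary scan $P$.

A compact set $C\subseteq A$ with $\pi(C)>0$ will be called a *window*. By inner regularity, every set of positive measure contains a window, and some increasing sequence of windows covers $A$ up to a null set. Define

$$\mathcal E(h)=\sum_{i=1}^m\|h-P_ih\|^2 .\tag{2.1}$$

This is the sum of the integrated conditional variances of $h$, and it depends only on $g$. For any transition function $K$ preserving $\pi$,

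$$\iint\big(h(x)-h(y)\big)^2\pi(dx)K(x,dy)=2\langle h,(I-K)h\rangle.\tag{2.2}$$

Taking $K=P_i$ shows that $\mathcal E(|h|)\le\mathcal E(h)$.

The following three elementary lemmas are proved in the Appendix. The second is a form of the known sector property of products of projections (Delyon and Delyon 1999; see also Chlebicka *et al.* 2023).

**Lemma 1.** *Every window $C$ has finite measure, and for each $n\ge m$ there is an $\eta>0$ such that*

$$P^n(x,B)\ge\eta\,\pi(B\cap C)\quad\text{for all }x\in C\text{ and all Borel }B.\tag{2.3}$$

*Moreover, if $\pi(N)=0$, then $P^n(x,N)\to0$ for every $x\in A$.*

Since any point may be adjoined to a window, $\Phi$ is $\pi$-irreducible and aperiodic, and windows are small sets.

**Lemma 2.** *There is a constant $c$, depending only on the scan, such that for $h,\varphi\in L^2(\pi)$,*

$$\mathcal E(h)\le c\big(\|h\|^2-\|Ph\|^2\big)\le2c\langle h,(I-P)h\rangle,\qquad |\langle\varphi,(I-P)h\rangle|\le2\ell\,\mathcal E(\varphi)^{1/2}\mathcal E(h)^{1/2}.$$

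**Lemma 3.** *The arithmetic mean of finitely many nonnegative numbers $y_j$ exceeds their geometric mean by at most $(\max_j\sqrt{y_j}-\min_j\sqrt{y_j})^2$.*

### 2.2. Two Inequalities

**Theorem 1.** *Let $a,b\in L^2(\pi)$ be nonnegative, and put $v_n=\langle a,P^nb\rangle$ and $\kappa=4(\ell+1)(\ell+2)$. If $n\ge1$ and $v_n>0$, then*

$$\min(v_{n-1},v_{n+1})\ \ge\ v_n\left(1-\frac\kappa n\log\frac{\|a\|\,\|b\|}{v_n}\right).\tag{2.4}$$

**Proof.** We first write $P$ as a fixed product of projections. Give $A\times W$ the measure $\pi\times q$. Let $Q_0$ redraw $w$ from $q$, leaving $x$ fixed. For $1\le l\le\ell$, let $Q_l$ leave $w$ fixed and apply to $x$ the update named by the $l$th letter of $w$, doing nothing if there is no such letter. Each $Q_l$ is self-adjoint, and any function of the form $Q_l\varphi$ has the same value before and after a $Q_l$-transition. On functions of $x$ alone, $T=Q_0Q_1\cdots Q_\ell$ acts as $P$. Hence $v_j=\langle a,T^jb\rangle$ for all $j$, and the norms of $a$ and $b$ are unchanged. For the rest of the proof we work on $A\times W$ and write $\pi$ for $\pi\times q$.

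Put $r=\ell+1$, $N=nr$ and $L=\log(\|a\|\|b\|/v_n)\ge0$. Write $T^n=R_1\cdots R_N$, where the $R_k$ run cyclically through $Q_0,\ldots,Q_\ell$. Define

$$a_0=a,\quad a_k=R_ka_{k-1},\qquad b_N=b,\quad b_{k-1}=R_kb_k,$$

and

$$\nu_k=\frac{a_kb_k}{v_n}\quad(0\le k\le N),\qquad\omega_k=\frac{a_kb_{k-1}}{v_n}\quad(1\le k\le N).$$

These are probability densities because each $R_k$ is an orthogonal projection. We claim that

$$\sum_{k=1}^N\Big(\|\sqrt{\nu_{k-1}}-\sqrt{\omega_k}\|^2+\|\sqrt{\nu_k}-\sqrt{\omega_k}\|^2\Big)\le2L.\tag{2.5}$$

Let $(X_0,\ldots,X_N)$ have the distribution

$$v_n^{-1}\,a(x_0)\,\pi(dx_0)R_1(x_0,dx_1)\cdots R_N(x_{N-1},dx_N)\,b(x_N).$$

Then $X_k$ has density $\nu_k$, so $a_k(X_k)$ and $b_k(X_k)$ are almost surely positive and finite. Each of $a_k$ and $b_{k-1}$ takes the same value at $X_{k-1}$ as at $X_k$. Therefore

$$\frac{\nu_{k-1}}{\omega_k}(X_{k-1})=\frac{a_{k-1}(X_{k-1})}{a_k(X_k)},\qquad\frac{\nu_k}{\omega_k}(X_k)=\frac{b_k(X_k)}{b_{k-1}(X_{k-1})}.$$

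The logarithms telescope:

$$\sum_{k=1}^N\left[\log\frac{\nu_{k-1}}{\omega_k}(X_{k-1})+\log\frac{\nu_k}{\omega_k}(X_k)\right]=2L+\log\frac{v_n\,a(X_0)}{\|a\|^2b_0(X_0)}+\log\frac{v_n\,b(X_N)}{\|b\|^2a_N(X_N)}.$$

Each of the two fractions on the right has expectation at most one. Apply $\log y\le y-1$ on the right and $\log y\ge2(1-y^{-1/2})$ on the left, and then take expectations. All the resulting terms are integrable. Since $2-2\int\sqrt{\nu\omega}\,d\pi=\|\sqrt\nu-\sqrt\omega\|^2$ for probability densities $\nu$ and $\omega$, we obtain (2.5).

Divide the sum in (2.5) into $n$ consecutive blocks of $r$ summands. Some block has sum at most $2L/n$. Let its indices be $k+1,\ldots,k+r$, where $k=jr$, and consider the list

$$\nu_k,\ \omega_{k+1},\ \nu_{k+1},\ \ldots,\ \omega_{k+r},\ \nu_{k+r}.$$

At each point, the squared range of the square roots of these functions is at most $2r$ times the sum of their $2r$ squared consecutive differences. By Lemma 3, the geometric mean of any nonempty subcollection of the list has integral at least $1-\epsilon$, where $\epsilon=4rL/n$.

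Now observe the two identities

$$\prod_{l=0}^r\nu_{k+l}=\frac{a_kb_{k+r}}{v_n}\prod_{l=1}^r\omega_{k+l},\qquad\prod_{l=1}^r\omega_{k+l}=\frac{a_{k+r}b_k}{v_n}\prod_{l=1}^{r-1}\nu_{k+l}.$$

Since $a_{ir}=(T^*)^ia$ and $b_{ir}=T^{n-i}b$, we have $\langle a_k,b_{k+r}\rangle=v_{n-1}$ and $\langle a_{k+r},b_k\rangle=v_{n+1}$. Take the $(r+1)$th root of the first identity and the $r$th root of the second, integrate, and use Hölder's inequality. The result is

$$1-\epsilon\le(v_{n-1}/v_n)^{1/(r+1)},\qquad1-\epsilon\le(v_{n+1}/v_n)^{1/r}.$$

Both ratios are therefore at least $1-(r+1)\epsilon=1-\kappa L/n$. □

The same use of Hölder's inequality gives a second estimate. Its analogue for reversible processes is the usual way of passing from a drift condition to a Poincaré inequality (Bakry, Barthe, Cattiaux and Guillin 2008).

**Lemma 4.** *Let $F:A\to(0,\infty]$ be measurable, with $PF<\infty$ almost everywhere. Then for every $h\in L^2(\pi)$,*

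$$\int h^2\,\frac{PF}{F}\,d\pi\ \ge\ \|h\|^2-3\ell(\ell+1)\,\mathcal E(h).\tag{2.6}$$

**Proof.** We may assume that $h\ge0$ and $\|h\|=1$. Fix $w=(i_1,\ldots,i_s)\in W$, and put $F_s=F$, $F_{l-1}=P_{i_l}F_l$ and $y_l=P_{i_l}h$. The functions $F_l$ are positive. They are also finite almost everywhere. Indeed, $F_0\le PF/q(w)$, and if $F_l$ were infinite on a set of positive measure, the invariance of $\pi$ would imply the same of $F_{l-1}$.

The function $y_l^2/F_{l-1}$ does not depend on coordinate $i_l$, so

$$\int y_l^2\,\frac{F_l}{F_{l-1}}\,d\pi=\|y_l\|^2\le1.$$

The product of these $s$ integrands and $h^2F_0/F_s$ is $h^2y_1^2\cdots y_s^2$. By Hölder's inequality,

$$\int h^2\frac{P_wF}F\,d\pi\ge\left(\int(h^2y_1^2\cdots y_s^2)^{1/(s+1)}d\pi\right)^{s+1}.$$

We have $\|y_l\|^2\ge1-\mathcal E(h)$, and the squared range of $h,y_1,\ldots,y_s$ is pointwise at most $2\sum_l(h-y_l)^2$. By Lemma 3, the integral in parentheses is at least $1-(2s+1)\mathcal E(h)\ge1-3\ell\,\mathcal E(h)$. Its $(s+1)$th power is thus at least $1-3\ell(\ell+1)\mathcal E(h)$. Averaging over $w$ completes the proof. □

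## 3. The Markov Chain

We first estimate the probability that $\Phi$ is found in a window. The estimates are then used to classify the chain and to prove (1.1).

### 3.1. Return Probabilities

Fix a window $C_0$ and put

$$\chi=I_{C_0}/\pi(C_0),\qquad u_n=\langle\chi,P^n\chi\rangle.$$

Thus $\pi(C_0)u_n$ is the probability that $\Phi_n\in C_0$ when $\Phi_0$ has density $\chi$. For $t\ge0$ define

$$V(t)=\inf\big\{\|h\|^2+t\,\mathcal E(h):h\in L^2(\pi),\ \langle\chi,h\rangle=1\big\},\qquad G(t)=t/V(t).\tag{3.1}$$

Neither function depends on the scan. Both are nondecreasing, and $V(0)=\pi(C_0)$. When $\pi$ is finite, $u_n\to1/\pi(A)$. The next result shows the sense in which $V(n)$ replaces $\pi(A)$ in general.

**Theorem 2.** *There is a constant $c$, depending only on the scan, such that for all $n\ge1$,*

$$u_n\le\frac c{V(n)}\qquad\text{and}\qquad\frac n{c\,V(n)}\le\sum_{k=0}^nu_k\le\frac{c\,n}{V(n)}.\tag{3.2}$$

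*If, in addition, there is a $\beta>1$ such that*

$$V(\beta t)\le\tfrac12\beta V(t)\quad\text{for all large }t,\tag{3.3}$$

*then $u_n\asymp1/V(n)$.*

**Proof.** Put $b=P^n\chi$ and $h=(P^*)^nb$. Both are nonnegative with integral one, and $\|h\|\le\|b\|$. Theorem 1, applied to the scan $P^*$ and the pair $(h,b)$, gives

$$\langle h,(I-P^*)h\rangle\le\frac\kappa n\|h\|^2\log\frac{\|b\|}{\|h\|}\le\frac\kappa n\|b\|^2.$$

Since $\langle\chi,h\rangle=\|b\|^2$, the definition of $V$ and Lemma 2 yield $V(n)\|b\|^4\le\|h\|^2+n\mathcal E(h)\le c\|b\|^2$. The roles of $P$ and $P^*$ may be interchanged, so

$$\|P^n\chi\|^2\le c/V(n),\qquad\|(P^*)^n\chi\|^2\le c/V(n).\tag{3.4}$$

For $n\ge2$, the first inequality in (3.2) follows from $u_n\le\|(P^*)^{\lfloor n/2\rfloor}\chi\|\,\|P^{\lceil n/2\rceil}\chi\|$ and $V(n/3)\ge V(n)/3$. For $n=1$, use $u_1\le1/V(0)$ and $V(1)\le(m+1)V(0)$.

Next let $t\ge1$, and put $\theta=t/(t+1)$, $S=(1+1/t)I-P$ and $\mathcal E_t(\varphi)=\|\varphi\|^2/t+\mathcal E(\varphi)$. Then

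$$G(t)=\sup_{\varphi\ne0}\frac{\langle\chi,\varphi\rangle^2}{\mathcal E_t(\varphi)}.$$

Now let $h=S^{-1}\chi=\sum_{k\ge0}\theta^{k+1}P^k\chi$. By Lemma 2, $\mathcal E_t(h)\le c\langle h,Sh\rangle=c\langle\chi,h\rangle$, and so $\langle\chi,h\rangle^2\le cG(t)\langle\chi,h\rangle$. By the same lemma, for every $\varphi$,

$$\langle\chi,\varphi\rangle^2=\langle Sh,\varphi\rangle^2\le c\,\mathcal E_t(h)\mathcal E_t(\varphi)\le c'\langle\chi,h\rangle\,\mathcal E_t(\varphi).$$

Together these bounds give

$$c^{-1}G(t)\le\sum_{k\ge0}\theta^{k+1}u_k\le c\,G(t).\tag{3.5}$$

When $t=n$ we have $\theta^{n+1}\ge1/4$, which proves the upper bound on the sum in (3.2).

For the lower bound take $t=\epsilon n$ with $0<\epsilon<1$, and suppose first that $t\ge1$. By the bound on $u_k$ already proved,

$$\sum_{k>n}\theta^{k+1}u_k\le\frac{c\,t\,\theta^{n+1}}{V(t)}\le c\,e^{-1/(2\epsilon)}G(t).$$

Fix $\epsilon$ so small that this is at most half the lower bound in (3.5). Then $\sum_{k\le n}u_k\ge c'G(\epsilon n)\ge c'\epsilon G(n)$. If instead $\epsilon n<1$, then already $u_0=1/V(0)\ge\epsilon G(n)$.

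Finally, assume (3.3), which says that $G(\beta t)\ge2G(t)$ for large $t$. Iterating this and using (3.2), we can choose a new $\epsilon\in(0,1)$ such that $\sum_{k\le\epsilon n}u_k\le\frac12\sum_{k\le n}u_k$ for all large $n$. Hence some $k\in(\epsilon n,n]$ has $u_k\ge c'/V(n)$. Put

$$j=\lfloor\epsilon n/4\rfloor,\qquad a=(P^*)^j\chi,\qquad b=P^j\chi,\qquad L_i=\log\frac{\|a\|\|b\|}{u_{i+2j}}.$$

At $i_0=k-2j\ge\epsilon n/2$, (3.4) gives $L_{i_0}\le\Lambda$ with $\Lambda$ independent of $n$. If $i\ge i_0$ and $\kappa L_i/i\le1/2$, Theorem 1 gives

$$L_{i+1}\le L_i\Big(1+\frac{2\kappa}i\Big)\le L_i\Big(1+\frac{4\kappa}{\epsilon n}\Big).$$

For large $n$, induction shows that $L_i\le\Lambda e^{4\kappa/\epsilon}$, and hence that $\kappa L_i/i\le1/2$, throughout $i_0\le i\le n-2j$. Since $\|a\|\|b\|\ge u_k$, it follows that $u_n\ge u_k\exp(-\Lambda e^{4\kappa/\epsilon})$. □

### 3.2. Recurrence and Compatibility

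A positive recurrent chain is called *geometrically ergodic* if, for some $\theta<1$ and almost every $x$, the total variation distance from $P^n(x,\cdot)$ to $\pi/\pi(A)$ is $O(\theta^n)$. We call $\Phi$ *geometrically transient* if $u_n$ decreases to zero geometrically fast. Put

$$\gamma=\inf\{\mathcal E(h):\|h\|=1\}.$$

**Theorem 3.** *The following statements hold for every scan.*

(i) *$V(t)\uparrow\pi(A)$ as $t\to\infty$. The chain is positive recurrent if and only if $V$ is bounded, that is, if and only if the conditionals are compatible.*

(ii) *The chain is recurrent if and only if $V(t)/t\to0$, that is, if and only if*

$$\inf\{\mathcal E(h):h\in L^2(\pi),\ \langle\chi,h\rangle=1\}=0.\tag{3.6}$$

*It is then Harris recurrent.*

(iii) *The limit $\rho=\lim u_n^{1/n}$ exists and does not depend on $C_0$. It satisfies $c^{-1}\gamma\le1-\rho\le c\gamma$, with $c$ depending only on the scan. In particular, the chain is geometrically transient if and only if $\gamma>0$.*

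(iv) *If the conditionals are compatible, the chain is geometrically ergodic if and only if, for some $c$, $\min_{z\in\Re}\|h-z\|^2\le c\,\mathcal E(h)$ for all $h\in L^2(\pi)$.*

*Consequently, each of these four properties holds for all scans or for none.*

**Proof.** We begin with (ii). An irreducible chain is either recurrent or transient. In the first case $\sum_nP^n(x,C_0)=\infty$ for all $x$. In the second this sum is bounded in $x$, because $C_0$ is small (Meyn and Tweedie 1993, Theorem 8.0.1). Recurrence is therefore equivalent to $\sum u_n=\infty$, and by (3.2) to $V(t)/t\to0$. The limit of $V(t)/t$ is the infimum in (3.6).

A recurrent chain is Harris recurrent on an absorbing set whose complement is null (Meyn and Tweedie 1993, Theorem 9.0.1). By the last part of Lemma 1, this set is entered with probability one from every starting point. This proves (ii).

For (i), if $\pi$ is finite, the choice $h=1$ gives $V\le\pi(A)$. Conversely, suppose that $V$ is bounded. Approximate minimizers in (3.1) have, as $t\to\infty$, a weak limit point $h$ with $\|h\|^2\le\sup V$, $\mathcal E(h)=0$ and $\langle\chi,h\rangle=1$. Then $P^mh=h$. By (2.2) and (2.3), $h$ is almost everywhere constant on every window. Thus $h=1$ and $\pi(A)\le\sup V$, which shows that $V(t)\uparrow\pi(A)$.

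If $\pi$ is finite, the chain is recurrent by (ii), and hence positive recurrent. The converse holds because the invariant measure of a recurrent chain is unique up to a constant (Meyn and Tweedie 1993, Theorem 10.0.1).

For (iii), let $\eta$ be the constant in (2.3) for $C_0$ and $P^m$, and put $s_n=\eta\langle I_{C_0},P^{n-m}I_{C_0}\rangle$ for $n\ge2m$. By Lemma 1, $s_n>0$ and $s_{n+n'}\ge s_ns_{n'}$. Fekete's lemma shows that $\rho$ exists. If $D\supseteq C_0$ is a window, then (2.3) for $P$ and $P^*$ gives

$$\langle I_{C_0},P^nI_{C_0}\rangle\le\langle I_D,P^nI_D\rangle\le c\,\langle I_{C_0},P^{n+2m}I_{C_0}\rangle.\tag{3.7}$$

Any two windows lie in a common one, so $\rho$ does not depend on $C_0$. By Lemma 2, $\rho^2\le\|P\|^2\le1-\gamma/c$, which is the lower bound on $1-\rho$.

For the upper bound, suppose that $\rho<\theta<1$ and put $F=\sum_{n\ge0}\theta^{-n}P^nI_{C_0}$. This function is everywhere positive. By (3.7) it is integrable over every window, and so it is finite almost everywhere. Since $PF\le\theta F$, Lemma 4 gives $1-\theta\le3\ell(\ell+1)\gamma$. Now let $\theta\downarrow\rho$.

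For (iv), the stated inequality and Lemma 2 imply that $P$ has norm less than one on the functions with mean zero. For an irreducible aperiodic chain this implies geometric ergodicity (Kontoyiannis and Meyn 2012, Theorem 1.3).

Conversely, suppose that the chain is geometrically ergodic. Then there are an almost everywhere finite function $F\ge1$, a small set $S$ and constants $\theta<1$ and $b<\infty$ such that $PF\le\theta F+bI_S$ (Roberts and Rosenthal 1997, Proposition 2.1). Since $S$ is small, there are $k\ge1$, $\delta>0$ and a probability measure $\nu$ with $P^k(x,\cdot)\ge\delta\nu$ for $x\in S$. For each fixed $y$, Lemma 4 applied to $h-h(y)$ gives

$$(1-\theta)\min_z\|h-z\|^2\le c\,\mathcal E(h)+b\int_S\big(h(x)-h(y)\big)^2\pi(dx).$$

Integrate with respect to $\nu(dy)$. By (2.2), the last term becomes at most $(2b/\delta)\langle h,(I-P^k)h\rangle$. This is at most $c'\mathcal E(h)$, by Lemma 2 for the scan $P^k$. □

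### 3.3. A Convergence Theorem for Recurrent Chains

For an initial distribution $\lambda$, let $\lambda_n=\lambda P^n$ be the distribution of $\Phi_n$.

**Theorem 4.** *Suppose that $\Phi$ is recurrent, that is, that (3.6) holds. There is a null set $N$ such that, if $\lambda$ is a point mass outside $N$ or has a density in $L^2(\pi)$, then*

$$\sup_{B\subseteq C}\left|\frac{\lambda_n(B)}{\lambda_n(C)}-\frac{\pi(B)}{\pi(C)}\right|\longrightarrow0\quad\text{for every window }C.\tag{3.8}$$

*If $\lambda$ has a bounded density vanishing outside a window, then also $\lambda_n(B)/u_n\to\pi(B)$ for every Borel subset $B$ of a window.*

*If instead $\Phi$ is geometrically transient, then (3.8) fails for every $\lambda$ with a density in $L^2(\pi)$.*

**Proof.** Suppose that $\Phi$ is recurrent. Then $\sum u_n=\infty$, so $\rho=1$ and $\log u_n=o(n)$. Put $p_n=\lambda_n(C_0)$. We first show that

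$$p_{n+1}/p_n\longrightarrow1.\tag{3.9}$$

For a window $D\supseteq C_0$, Lemma 1 provides $c_D>0$ such that

$$P^n(x,C_0)\ge c_D\,u_{n-m}\qquad(x\in D,\ n\ge m).\tag{3.10}$$

If $\lambda$ has density $a\in L^2(\pi)$, choose $D$ with $\lambda(D)>0$. Then (3.10) gives $\log p_n=o(n)$. Theorem 1 with $b=I_{C_0}$ shows that $p_{n+1}/p_n$ and $p_{n-1}/p_n$ both have lower limit at least one. This is (3.9).

To treat point masses, fix $D$ and $\delta\in(0,1)$, and let $S_n$ be either of the two sets

$$\{x\in D:P^{n\pm1}(x,C_0)<(1-\delta)P^n(x,C_0)\}.$$

If $n\ge2m$ and $\pi(S_n)>0$, apply Theorem 1 with $a=I_{S_n}$ and $b=I_{C_0}$. In view of (3.10),

$$\delta\le\frac\kappa n\log\frac{\pi(C_0)^{1/2}}{c_D\,u_{n-m}\,\pi(S_n)^{1/2}}.$$

Thus $\pi(S_n)\le c\,u_{n-m}^{-2}e^{-2\delta n/\kappa}$, which is summable. By the Borel–Cantelli Lemma, almost every $x\in D$ lies in only finitely many of these sets. Let $\delta$ run through a sequence tending to zero and $D$ through a sequence of windows covering almost all of $A$. We obtain a null set $N$ such that (3.9) holds for every point mass outside $N$.

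The passage from (3.9) to (3.8) is a renewal argument of the type used by Orey (1961) and Nummelin (1979). Put $K=P^m$ and $\xi=\eta\,\pi(\cdot\cap C_0)$, with $\eta$ as in (2.3). Then

$$M(x,\cdot)=K(x,\cdot)-I_{C_0}(x)\,\xi(\cdot)$$

is a nonnegative kernel. Let $\sigma_J=\sum_{j<J}\xi M^j$, and let $\sigma$ be the increasing limit of these measures. Iterating the identity $\pi=\pi M+\pi(C_0)\xi$ shows that $\sigma\le\pi/\pi(C_0)$.

The numbers $z_n=\xi K^n(C_0)$ satisfy

$$z_n=\xi M^n(C_0)+\sum_{j<n}\xi M^j(C_0)\,z_{n-1-j},$$

so $\sum_{n\le J}z_n\le\sigma(C_0)\big(1+\sum_{n\le J}z_n\big)$ for every $J$. Theorem 2 for the scan $K$ gives $\sum z_n=\infty$, and therefore $\sigma(C_0)=1$. It follows that $\sigma K=\sigma M+\xi=\sigma$.

Put $\psi(y)=K(y,C_0)$. By Lemma 1, $\psi$ is everywhere positive and is bounded away from zero on every window. The measures $\sigma$ and $\pi/\pi(C_0)$ are both $K$-invariant, so each gives $\psi$ integral one. Since the first is dominated by the second, $\sigma=\pi/\pi(C_0)$.

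Now iterate $\lambda_n=\lambda_{n-m}M+p_{n-m}\xi$ and use (3.9). For each fixed $J$, as $n\to\infty$,

$$\frac{\lambda_n}{p_n}\ge\sum_{j<J}\frac{p_{n-(j+1)m}}{p_n}\,\xi M^j\ge(1-o(1))\,\sigma_J.$$

The measure $\psi\,d\lambda_n/p_n$ has total mass $p_{n+m}/p_n\to1$. Both it and the probability measure $\psi\,d\sigma$ dominate $(1-o(1))\psi\,d\sigma_J$, and the mass of $\psi\,d\sigma_J$ tends to one as $J\to\infty$. Hence $\psi\,d\lambda_n/p_n\to\psi\,d\sigma$ in total variation. Dividing by $\psi$ on a window $C$ gives

$$\sup_{B\subseteq C}\left|\frac{\lambda_n(B)}{p_n}-\frac{\pi(B)}{\pi(C_0)}\right|\longrightarrow0,\tag{3.11}$$

which implies (3.8).

Suppose next that the density $a$ of $\lambda$ is bounded and vanishes outside a window. The scan $P^*$ is recurrent by Theorem 3, and its chain started from the density $\chi$ has density $P^n\chi$ at time $n$. Applying (3.11) to that chain gives $\langle a,P^n\chi\rangle/u_n\to1$. In other words, $p_n/u_n\to\pi(C_0)$. Combining this with (3.11) for $\lambda$ gives $\lambda_n(B)/u_n\to\pi(B)$.

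Finally, whether or not the chain is recurrent, (3.8) implies that for every window $C\supseteq C_0$,

$$\liminf_n\frac{p_{n+1}}{p_n}\ge\frac1{\pi(C_0)}\int_CP(y,C_0)\,\pi(dy).$$

The supremum of the right side over $C$ is one, so $p_n$ cannot decrease geometrically. But if $\Phi$ is geometrically transient, then $\gamma>0$, and $\|P\|<1$ by Lemma 2. For a density in $L^2(\pi)$ this gives $p_n\le c\|P\|^n$, so (3.8) must fail. □

The order of the Monte Carlo averages is also determined by $V$.

**Corollary 1.** *Suppose that $\Phi$ is recurrent. Let $\varphi\ge0$ satisfy $0<\int\varphi\,d\pi<\infty$, and put $\bar\varphi_n=n^{-1}\sum_{k=1}^n\varphi(\Phi_k)$ and $l_n=\log\log\max\{G(n),e^e\}$. For every initial distribution,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\Pr\big(c^{-1}\le V(n)\,\bar\varphi_n\le c\big)=1$$

*and*

$$0<\limsup_{n\to\infty}V(n/l_n)\,\bar\varphi_n<\infty\quad a.s.$$

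**Proof.** We use the following results of Chen (1999). For a Harris recurrent chain on a countably generated space, let $D$ be a small set with $0<\pi(D)<\infty$ and let $\nu$ be a probability measure. Put

$$\alpha(t)=\pi(D)^{-1}\sum_{1\le k\le t}\nu P^k(D),\qquad l_n'=\log\log\max\{\alpha(n),e^e\}.$$

Then $n\bar\varphi_n/\alpha(n)$ and its reciprocal are bounded in probability as $n\to\infty$. Furthermore, the upper limit of $n\bar\varphi_n/\{\alpha(n/l_n')\,l_n'\}$ is almost surely positive and finite.

Our chain is Harris recurrent by Theorem 3. Take $D=C_0$ and let $\nu$ have density $\chi$. Then $\alpha(t)\asymp t/V(t)$ by Theorem 2, so $l_n'/l_n\to1$, and both assertions follow. □

## 4. A Gibbs Sampling Application

A flat prior on location parameters which are not all identified gives a posterior that is invariant under a group of translations (see Gelfand and Sahu 1999). Take each $A_i=\Re$. Suppose that for some linear subspace $H$ of dimension $d\ge1$,

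$$g(x+z)=g(x)\quad(x\in\Re^m,\ z\in H),\qquad\int_{H^\perp}(1+|y|^2)\,g(y)\,dy<\infty.\tag{4.1}$$

**Theorem 5.** *Under (4.1), $\gamma=0$ and*

$$V(t)\asymp\begin{cases}t^{1/2}&d=1,\\ t/\log t&d=2,\\ t&d\ge3.\end{cases}$$

*Thus, for every scan, $\Phi$ is null recurrent if $d\le2$, and is transient but not geometrically transient if $d\ge3$.*

**Proof.** Write $x=y+z$ with $y\in H^\perp$ and $z\in H$, so that $\pi(dx)=g(y)\,dy\,dz$. The update $P_i$ takes $(y,z)$ to $(Y,z+Z)$, where the distribution of $(Y,Z)$ depends only on $y$. Applying the invariance of $\pi$ to products of a function of $y$ and a function of $z$ shows that the move from $y$ to $Y$ preserves $g(y)\,dy$.

The $i$th coordinate axis is not contained in $H$, because $\int g\,dx_i<\infty$. The update moves parallel to this axis, so $|Z|\le c|Y-y|$. By (4.1), therefore, $\int E_y|Z|^2g(y)\,dy<\infty$.

Let $h(x)=\psi(z)$, where $\psi$ is Lipschitz with compact support. From (2.2) and the bound $\int(\psi(z+z')-\psi(z))^2dz\le|z'|^2\int|\nabla\psi|^2dz$, we obtain

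$$\|h\|^2=c\int\psi^2dz,\qquad\mathcal E(h)\le c'\int|\nabla\psi|^2dz.$$

Dilating a fixed $\psi$ shows that $\gamma=0$. Choose $r_0>0$ so that $|z|\le r_0$ on $C_0$. The upper bounds on $V(t)$, for large $t$, come from the following choices.

- For $d=1$, let $\psi$ equal one for $|z|\le t^{1/2}$ and decrease linearly to zero at $|z|=2t^{1/2}$.
- For $d=2$, let $\psi$ equal one for $|z|\le r_0$ and decrease linearly in $\log|z|$ to zero at $|z|=t^{1/4}$.
- For $d\ge3$, use a fixed $\psi$ which equals one for $|z|\le r_0$.

For the lower bounds, let $e_1,\ldots,e_d$ be a basis of $H$, and let $\Gamma$ be the lattice it generates. Given $h$ with $\langle\chi,h\rangle=1$, let $\bar h(z)$ be the $\pi$-average of $h$ over $C_0+z$, for $z\in\Gamma$. Put $D=C_0\cup\bigcup_j(C_0+e_j)$. The translates $D+z$ have bounded overlap, and by translation invariance (2.3) holds for $P^m$ on all of them with the same $\eta$. Jensen's inequality, (2.2) and Lemma 2 now give

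$$\sum_{z\in\Gamma}\bar h(z)^2\le c\|h\|^2,\qquad\sum_{z\in\Gamma}\sum_{j=1}^d\big(\bar h(z+e_j)-\bar h(z)\big)^2\le c\langle h,(I-P^m)h\rangle\le c'\mathcal E(h).$$

By Fourier inversion on $\Gamma$, the Cauchy–Schwarz inequality and Parseval's identity,

$$1=\bar h(0)^2\le c\big(\|h\|^2+t\,\mathcal E(h)\big)\int_{[-1/2,1/2]^d}\frac{d\zeta}{1+t|\zeta|^2}.$$

The integral is of order $t^{-1/2}$, $t^{-1}\log t$ and $t^{-1}$ in the three cases. This proves the lower bounds, and the classification follows from Theorem 3. □

**Example 1 cont.** Here $H=\{z:\sum z_i=0\}$ and $d=m-1$, which gives the classification stated in the Introduction. For $m=3$, Theorem 4 applies to the systematic scan, although the averages in Corollary 1 are only of order $n^{-1}\log n$ in probability.

**Example 2.** Let $f$ be as in Example 1 and bounded, and let $g(x)=\prod f(x_i-x_j)$, where the product is over the edges of a connected graph on $m\ge2$ vertices. The conditionals are continuous, because $f$ is bounded and continuous and translation is continuous in $L^1$. Bounding the factors outside a spanning tree verifies (4.1), with $H$ spanned by $(1,\ldots,1)$.

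Thus $V(t)\asymp t^{1/2}$, and (3.3) holds for large $\beta$. Every scan is null recurrent, satisfies (1.1) from almost every starting point, and has $u_n\asymp n^{-1/2}$. For $\varphi$ as in Corollary 1, the upper limit of $(n/\log\log n)^{1/2}\,\bar\varphi_n$ is almost surely positive and finite.

## 5. Concluding Remarks

For continuous, strictly positive, functionally compatible conditionals, compatibility decides whether the Gibbs chain has a limiting probability distribution. The weaker condition (3.6) is enough for it to converge to $g$ on every window, in the sense of Theorem 4. This has a practical consequence. In the null recurrent case, independent runs from almost any starting points eventually have nearly the same distribution within a window, and that distribution has the shape of the formal posterior. Such agreement is therefore no evidence of propriety. The impropriety appears in the probability of the window, which tends to zero. By Theorem 3, changing from one scan to another cannot change the class of the chain.

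Some questions remain. Theorem 4 makes no assertion about the starting points in $N$, although $N$ is empty when $A$ is countable. It also does not decide when (3.8) holds for a chain which is transient but not geometrically transient. The lower bound on the individual terms $u_n$ has been proved only under (3.3). Finally, Corollary 1 concerns integrable functions, and does not describe the averages of bounded functions with infinite integral.

## 6. Appendix

**Proof of Lemma 1.** Let $D_i$ be the projection of $C$ on $A_i$, and put $D=D_1\times\cdots\times D_m$. On this compact set $g$ is bounded and every $f_i$ is at least some $\delta>0$. Thus $0<\mu_i(D_i)\le1/\delta$, and $\pi(C)<\infty$.

From any point of $D$, $P_i$ dominates $\delta\mu_i(D_i)$ times the transition function which redraws $x_i$ from the normalized restriction of $\mu_i$ to $D_i$. Hence, if $w$ contains every letter, $P_w(x,\cdot)$ dominates a fixed positive multiple of $\mu(\cdot\cap D)$ for all $x\in D$. When $n\ge m$, some concatenation of $n$ words of $W$ contains every letter, and it has positive probability. Since $g$ is bounded on $D$, (2.3) follows.

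By induction on the length of a word, the joint distribution of the coordinates updated so far is absolutely continuous with respect to the product of the corresponding $\mu_i$. Therefore $P^n(x,N)$ is at most the probability that some letter is missing from $n$ independent words, and this tends to zero. □

**Proof of Lemma 2.** For $w=(i_1,\ldots,i_s)$, put $h_s=h$ and $h_{l-1}=P_{i_l}h_l$, so that $h_0=P_wh$. By orthogonality,

$$\Delta_w:=\|h\|^2-\|P_wh\|^2=\sum_{l=1}^s\|h_l-h_{l-1}\|^2.$$

Since $h_{l-1}$ lies in the range of $P_{i_l}$, we have $\|h-P_{i_l}h\|^2\le\|h-h_{l-1}\|^2\le\ell\Delta_w$. Every letter occurs in some word, so by convexity,

$$\mathcal E(h)\le\frac{m\ell}{\min_wq(w)}\sum_wq(w)\Delta_w\le\frac{m\ell}{\min_wq(w)}\big(\|h\|^2-\|Ph\|^2\big).$$

The second inequality of the lemma follows from

$$2\langle h,h-Ph\rangle=\|h\|^2-\|Ph\|^2+\|h-Ph\|^2.$$

The same identity holds with $P_w$ in place of $P$, so $\Delta_w\le2\langle h,h-P_wh\rangle$.

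Finally, $h_l-h_{l-1}$ is orthogonal to the range of $P_{i_l}$, and hence

$$|\langle\varphi,h-P_wh\rangle|=\Big|\sum_l\langle\varphi-P_{i_l}\varphi,\,h_l-h_{l-1}\rangle\Big|\le\mathcal E(\varphi)^{1/2}(\ell\Delta_w)^{1/2}.$$

Taking $\varphi=h$ gives $\Delta_w\le4\ell\,\mathcal E(h)$. Substitute this in the last display and average over $w$. □

**Proof of Lemma 3.** Let $\alpha$ and $\beta$ be the smallest and largest of the numbers. The difference of the two means is a convex function of the $y_j$, so its maximum over the cube with sides $[\alpha,\beta]$ is attained at a vertex. At a vertex it is either zero or of the form

$$e(\theta)=\theta\alpha+(1-\theta)\beta-\alpha^\theta\beta^{1-\theta},\qquad0<\theta<1.$$

Since $e(1-\theta)\ge0$, we have $e(\theta)\le e(\theta)+e(1-\theta)\le\alpha+\beta-2\sqrt{\alpha\beta}$. □
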